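# Distributionally Robust Bayesian Optimization Against a Hostile Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian optimization evaluates each action under the worst context distribution in an uncertainty set. We ask what can be learned when the environment actually plays that distribution, or nearly so. For $p$-dimensional actions and Matérn rewards of smoothness $\nu>2$, we obtain robust regret $\tilde O(T^{(p+2)/(p+4)})$ against such an environment. The bound needs no coverage and does not depend on the context dimension. For high-dimensional contexts, it is polynomially smaller than what any learner can achieve with a simulator. If the environment concedes total reward at most $S$ above the worst case, we show that the minimax robust regret for high-dimensional contexts is

$$\tilde\Theta\Big(T^{\frac{p+2}{p+4}}+T^{\frac{p^2+2p+2}{(p+2)^2}}S^{\frac{p}{(p+2)^2}}+S\Big).$$

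A small concession can therefore cause regret much larger than itself. We also determine the optimal trade-off when $S$ is unknown.

## 1 Introduction

In distributionally robust Bayesian optimization (DRBO), introduced by Kirschner, Bogunovic, Jegelka and Krause (2020), a learner optimizes an unknown reward $f(x,c)$ over actions $x$. An action is scored under the least favorable distribution of the context $c$ in a maximum mean discrepancy (MMD) ball.

In their general protocol, the environment sees the action and then picks any distribution in the ball. For a fixed radius, the regret bound has a term linear in the horizon $T$. The authors attribute this term to contexts that are never shown. They expect it to be harmless under good coverage, and they remove it by letting the learner choose contexts in a simulator.

This leaves out the environment that the objective is designed to guard against. **What if the environment really is hostile?** Worst-case distributions can be point masses, so there may be no coverage at all. On the other hand, a hostile environment searches the context space on the learner's behalf.

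We measure departure from hostility by the *slack*, the total expected reward conceded above the worst case, and determine its price. Table 1 shows the simplest case.

| Who chooses the context | Robust regret |
|---|---|
| The learner (simulator) | $\Omega(T^{(d+3)/(d+6)})$ |
| An environment with no slack | $\tilde\Theta(T^{3/5})$ |
| An environment with known slack bound $S$ | $\tilde\Theta(T^{3/5}+T^{5/9}S^{1/9}+S)$ |
| An environment with unknown slack $S$ | $\tilde O(T^{5/8}+S)$, and $5/8$ is optimal |

*Table 1: Results for $p=1$, $\nu=5/2$ and context dimension $d$. The upper bounds hold for every $d$. Their optimality holds for $d$ above a constant.*

### 1.1 Related Work

DRBO has been extended to $\varphi$-divergences (Husain et al., 2023), satisficing (Saday et al., 2023), Wasserstein balls (Micheli et al., 2025) and ensembles (Ramazyan and Derkach, 2026). These methods model $f$ on the joint action-context space. The usual complexity measure is the joint information gain, $\gamma_T=\tilde O(T^{(p+d)/(2\nu+p+d)})$ for Matérn kernels (Vakili et al., 2021). With this estimate, even $\sqrt{T\gamma_T}$ exceeds our zero-slack rate once $d>p(\nu-2)/2$. Adversarial kernel bandit algorithms (Zhang et al., 2026; Iwazaki, 2026) can ignore the context, but their opponent must commit before seeing the action.

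Comparing collected reward with a maximin value is established for games and imprecise bandits (O'Donoghue et al., 2021; Kosoy, 2024; Ito et al., 2026). The standard optimism argument, applied to a grid of actions, gives robust regret $\tilde O(T^{(p+1)/(p+2)}+S)$. This is the best dimension-free guarantee we can derive from earlier work. Zhao et al. (2023) show that an omniscient *cooperative* follower can make learning much harder.

Slack can be viewed as a corruption that only raises rewards. For two-sided corruptions of Lipschitz bandits with a known budget $S$, Kang et al. (2023) obtain $\tilde O(T^{(p+1)/(p+2)}+S^{1/(p+1)}T^{p/(p+1)})$. The exponent $(p+2)/(p+4)$ is known for twice differentiable rewards (Liu et al., 2021). Our objective can have kinks, which we handle through convexity, as in convex bandits (Agarwal et al., 2011).

We borrow maximum-volume spanners (Awerbuch and Kleinberg, 2004), peeling against outliers (Agarwal et al., 2008), unbalanced confidence indices (Lattimore, 2015) and hidden-bump lower bounds (Scarlett et al., 2017). Our formulation of adaptation follows Locatelli and Carpentier (2018) and Hadiji (2019).

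**Contributions.** We give an algorithm whose robust regret is controlled by the realized slack and is independent of the context space. We prove that its whole trade-off curve is optimal up to logarithms. Finally, we separate hostile environments from simulators.

## 2 Problem Statement

Let $\mathcal X=[0,1]^p$ and let $\mathcal C\subset[0,1]^d$ be compact. Fix a margin $\epsilon>0$ and a continuous kernel $k_M$ on $[0,1]^d$ with $k_M(c,c)\le1$. A reference distribution $P$ on $\mathcal C$ defines the uncertainty set

$$\mathcal U=\{Q:\|\mathbb E_Qk_M(c,\cdot)-\mathbb E_Pk_M(c,\cdot)\|\le\epsilon\}.$$

In round $t\le T$, the learner chooses $x_t\in\mathcal X$. The environment knows $f$, the history and $x_t$, and chooses $P_t^*\in\mathcal U$. The learner then observes $c_t\sim P_t^*$ and $y_t\sim\mathcal N(f(x_t,c_t),\sigma^2)$, where $\sigma>0$.

This is the general protocol of Kirschner et al. with a fixed uncertainty set. Arbitrarily changing sets would include contextual bandits, where dependence on $d$ is unavoidable.

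**Robust regret and slack.** Let $V(x)=\inf_{Q\in\mathcal U}\mathbb E_Qf(x,c)$, with maximizer $x^*$ and maximum $V^*$. Write $g=V^*-V$ and $\mu_t=\mathbb E_{P_t^*}f(x_t,c)$, so that $\mu_t\ge V(x_t)$. The slack and the robust regret are

$$S_T=\sum_{t=1}^T\big(\mu_t-V(x_t)\big),\qquad R_T=\sum_{t=1}^Tg(x_t)=\sum_{t=1}^T(V^*-\mu_t)+S_T.\tag{1}$$

We call the sum of $V^*-\mu_t$ over a set of rounds its *shortfall*. The linear term in Theorem 2 of Kirschner et al. arises from a Cauchy–Schwarz bound on $S_T$.

**Regularity.** We assume $\|f\|_{\mathcal H}\le B$, where $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of a Matérn kernel on $\mathbb R^{p+d}$ with $\nu>2$. The reproducing property bounds $f$ and its second directional derivatives independently of $d$. Our upper bound uses nothing else about $f$.

**Worst-case regret.** For a learner $\pi$, let $\mathfrak R_\pi(T,S)$ be the supremum of $\mathbb ER_T$ over $\mathcal C$, $P$, $f$ and all environments with $S_T\le S$ almost surely. The learner is told $\mathcal C$ and $P$. Implicit constants may depend on the fixed problem parameters, and $\tilde O$ hides a power of $\log T$ that depends on $p$. Throughout,

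$$\rho_0=T^{\frac{p+2}{p+4}},\qquad \Delta(\rho,S)=\Big(\frac{S^p}{\rho^{2p+2}}\Big)^{\frac1{p^2+2p+2}}.$$

## 3 Learning from a Hostile Environment

### 3.1 The Algorithm

Put $|x|=\|x\|_2/\sqrt{2p}$. After dividing the observations by a known constant, we may assume that:

- $f$ takes values in $[-\frac14,\frac14]$;
- $x\mapsto f(x,c)-|x|^2$ is concave for every $c$;
- $y_t-\mu_t$ is conditionally 1-sub-Gaussian.

An infimum of concave functions is concave. Hence the potential

$$\Phi(x)=g(x)+|x-x^*|^2$$

is convex, satisfies $0\le\Phi\le1$, and vanishes at $x^*$. Let $\Lambda=\lceil2\log(4T^3)\rceil$.

A *frame* is a tuple $F=(v_0,\dots,v_p)\in\mathcal X^{p+1}$, with repetitions allowed. Define

$$\operatorname{aff}_\lambda(F)=\Big\{\sum_ia_iv_i:\ \sum_ia_i=1,\ \|a\|_1\le\lambda\Big\}.$$

The frame is *$(\delta,\lambda)$-good* if $\Phi\le\delta$ at its vertices and $x^*\in\operatorname{aff}_\lambda(F)$. The algorithm maintains a list intended to contain a good frame, using two operations.

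**Split$(F,\lambda,\theta)$.** Let $q=\lceil(p+1)/\theta\rceil$. For each $k\in\mathbb Z^{p+1}$ with $\sum_ik_i=q-1$ and $\|k\|_1\le q\lambda$, form the tuple with vertices

$$w_i=\frac1q\Big(v_i+\sum_lk_lv_l\Big),\qquad i=0,\dots,p.$$

Return the tuples whose vertices all lie in $\mathcal X$.

**Merge$(\mathcal L,N)$.** A *spanner* of a finite set $Z$ is a frame $G$ with vertices in $Z$ such that $Z\subset\operatorname{aff}_{p+1}(G)$. Repeat the following $2N$ times, stopping if $\mathcal L$ becomes empty. Compute a spanner of all vertices in $\mathcal L$, and move to a *reserve* at most $p+1$ frames of $\mathcal L$ that together contain its vertices. Return the reserve and $\Lambda$ of the computed spanners, drawn independently and uniformly.

Split improves accuracy. Merge keeps the list short: if many frames look good, the environment cannot have inflated them all, so a typical spanner has nearly optimal vertices.

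The algorithm has one tuning parameter, a regret budget $\rho\in[\rho_0,T]$.

> **Algorithm 1: Search$(\hat V,\eta)$**
>
> Set $\tau=(\rho\eta)^{2/p}$, $\delta_j=\eta^{1-(p/(p+1))^j}$, $\lambda_j=(2p+1)^{2j+1}$ and $D_j=\min\{1,\tau\delta_j^2\}$. Let $J$ be the first index with $\delta_J\le2\eta$. Start with $\mathcal F_0=\{(0,\mathbf e_1,\dots,\mathbf e_p)\}$.
>
> **For** $j=0,\dots,J-1$:
>
> 1. Discard the frames of $\mathcal F_j$ with $|\cdot|$-diameter above $2\sqrt{\delta_j}$.
> 2. Test each vertex of each remaining frame on up to $\lceil\Lambda/\delta_j^2\rceil$ fresh consecutive rounds. If the mean $\bar y$ of the first $n$ observations ever satisfies $\bar y+\sqrt{\Lambda/n}<\hat V-9\delta_j$, stop and discard the frame.
> 3. Partition $\mathcal X$ into $\lceil D_j^{-1/2}\rceil^p$ equal cubes. Group the surviving frames by the cube containing their first vertex. Apply Merge to each nonempty group with $N=\lceil(D_j/\delta_j)^p\rceil$.
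> 4. Form $\mathcal F_{j+1}$ by applying Split, with $\lambda=(p+1)\lambda_j$, to all returned frames. Use $\theta=\delta_{j+1}/\delta_j$ for reserves and $\theta=\delta_{j+1}/(36D_j)$ for spanners.
>
> **Return** all vertices in $\mathcal F_J$.

> **Algorithm 2: DRBO against a hostile environment**
>
> Maintain a pool $Z$ of actions with labels $\eta_z$. Initially it contains only the origin, with label 1.
>
> **For** epochs $e=1,2,\dots$, stopping at round $T$:
>
> 1. Let $\Gamma=\Lambda\rho+\sum_{z\in Z}(\Lambda/\eta_z+1)$. For $\lceil2^e\Gamma\rceil$ rounds, play the $z\in Z$ maximizing $\bar y_z+\sqrt{\Lambda/n_z}-\eta_z$. The means $\bar y_z$ and counts $n_z$ refer to this stage only, and unplayed actions have infinite index. Let $\hat V$ be the mean observation of the stage.
> 2. Run Search$(\hat V,\eta)$ for every power of two $\eta$ with $\max\{2^{-e},\rho^{-2/(p+2)}\}\le\eta\le\frac14$.
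> 3. Replace $Z$ by the origin, labeled 1, and the returned actions, labeled by their $\eta$. For duplicates, keep the smallest label.

The algorithm never reads $c_t$, $P$ or $\epsilon$, and it never solves the inner problem over $\mathcal U$.

**Theorem 1.** *Let $\rho\in[\rho_0,T]$. Against every environment, Algorithm 2 satisfies, with probability at least $1-2/T$,*

$$R_T\le\tilde O(\rho+S_T)+O\big(T\,\Delta(\rho,S_T)\big).$$

*The constants do not depend on $d$, $\mathcal C$ or $\mathcal U$.*

The proof is in Appendix B.1. Its main step is that, at level $j$, getting an action with gap above $20D_j$ through a test costs the environment at least $\tau$ units of slack. This bounds the number of outliers that Merge must tolerate. Each level increases $\lambda$ by a constant factor, but there are only $O(\log\log T)$ levels.

### 3.2 The Price of Slack

Let $b=2/((p+4)(p^2+p+2))$ and $d_0=2p+\lceil(2\nu+3p)/b\rceil$. We have not optimized $d_0$.

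**Theorem 2.** *Let $d\ge d_0$. For all sufficiently large $T$, all $S\in[0,T]$ and every learner $\pi$:*

*(a) $\mathfrak R_\pi(T,S)\gtrsim\rho_0+S$.*

*(b) If $\mathfrak R_\pi(T,0)\le\rho$ for some $\rho\in[\rho_0,T]$, then $\mathfrak R_\pi(T,S)\gtrsim T\,\Delta(\rho,S)$.*

Appendix B.2 contains the proof. The following calculation explains the exponent. A peak of $V$ with height $\Delta$ and width $\ell\ll\sqrt\Delta$ has slope $L=\Delta/\ell$. We build it inside a valley of radius $L$ and depth $L^2$, which the environment uses its slack to make look flat.

A learner with budget $\rho$ can spend about $\rho/\Delta$ rounds on a $\Delta$-suboptimal plateau. It misses the peak if $(\rho/\Delta)\ell^p\lesssim\Delta^{-2}$. Filling the valley during those rounds costs slack $(\rho/\Delta)L^{p+2}$. Setting this equal to $S$ gives $\Delta=\Delta(\rho,S)$.

**Corollary 3.** *Let $d\ge d_0$. For $0\le S\le T$,*

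$$\inf_\pi\mathfrak R_\pi(T,S)=\tilde\Theta\Big(T^{\frac{p+2}{p+4}}+T^{\frac{p^2+2p+2}{(p+2)^2}}S^{\frac p{(p+2)^2}}+S\Big).$$

*A single learner can guarantee $\tilde O(T^a+S)$ for all $S$ simultaneously if and only if*

$$a\ge a_p:=\frac{p^2+2p+2}{p^2+3p+4}.$$

The proof is in Appendix B.3. Slack is harmless up to $T^{2/(p+4)}$. Between that point and $T^{a_p}$, the regret exceeds both the slack and the zero-slack regret. Beyond $T^{a_p}$, it is of the order of the slack.

None of these exponents depends on $\nu$. Since $a_p<(p+1)/(p+2)$, the algorithm improves on discretization even without information about $S$.

### 3.3 Comparison with a Simulator

In the simulator protocol, the learner chooses $c_t$ together with $x_t$.

**Proposition 4.** *Let $\mathcal C=[0,1]^d$, with any reference $P$. For every learner in the simulator protocol, there is an $f$ with $\|f\|_{\mathcal H}\le B$ and*

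$$\mathbb ER_T\gtrsim T^{1-\frac{\nu+p/2}{2\nu+p+d}}.$$

This is a standard hidden-bump argument, given in Appendix B.4. The exponent exceeds $(p+2)/(p+4)$ when $d>p(2\nu+p)/4$, and it tends to one as $d$ grows. For $p=1$ and $\nu=5/2$, a hostile environment is already more useful than a simulator when $d=2$.

## 4 Conclusion

Sublinear robust regret does not require coverage. It suffices that the environment is close to hostile, and the context dimension then drops out. We determined the best dimension-free guarantee at every level of slack, known or unknown.

The matching lower bound uses large $d$ and a tailored context set on which the MMD ball contains all distributions. The exact rate for small $d$, or for a prescribed context set and reference, remains open. Our logarithmic factors also grow quickly with $p$, so a practical algorithm would need further work.

## A RKHS Norms

The Matérn RKHS equals the Sobolev space $H^m(\mathbb R^{p+d})$ with $m=\nu+(p+d)/2$, and the norms are equivalent (Wendland, 2005, Chapter 10). The Fourier definition of the Sobolev norm gives, for $\chi$ on $\mathbb R^n$ and $h\le1$,

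$$\|\psi\otimes\chi\|_{H^m}\le\|\psi\|_{H^m}\|\chi\|_{H^m},\qquad\|\chi(\cdot/h)\|_{H^m}\le h^{n/2-m}\|\chi\|_{H^m}.\tag{2}$$

Polynomial factors below are multiplied by a fixed smooth cutoff that equals one on the unit cube. We write $\varphi$ for a fixed smooth bump, in the relevant dimension, with values in $[0,1]$. It is supported in the open unit cube and equals one at its center.

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 5.** *For $\lambda\ge1$ and $\theta\in(0,1]$, Split returns $O((\lambda/\theta)^p)$ frames. If $F$ is $(\delta,\lambda)$-good, one of them is $(\theta\delta,(2p+1)\lambda)$-good.*

*Proof.* There are at most $(2q\lambda+1)^p$ choices of $k$.

Write $x^*=\sum_ia_iv_i$ with $\sum_ia_i=1$ and $\|a\|_1\le\lambda$. The integers $\lceil(q-p-1)a_i\rceil$ sum to at most $q-1$. So there is an integer vector $k$ with sum $q-1$ such that $r=k-(q-p-1)a$ is nonnegative. Then $\sum_ir_i=p$ and $\|k\|_1\le q\lambda$.

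With $\theta'=(p+1)/q\le\theta$, the corresponding vertices are

$$w_i=(1-\theta')x^*+\theta'\,\frac{v_i+\sum_lr_lv_l}{p+1}.$$

They lie in $\mathcal X$, and convexity gives $\Phi(w_i)\le\theta\delta$. The vector $a'=(p+1)a-r$ has sum one and satisfies $a'+k=qa$. Thus $\sum_ia_i'w_i=x^*$, and $\|a'\|_1\le(2p+1)\lambda$. ∎

**Lemma 6.** *Spanners exist. Suppose $\mathcal L$ contains a $(\delta,\lambda)$-good frame, and at most $N$ of its frames have a vertex with $\Phi>D'$. Then either Merge puts the good frame in the reserve, or at least half of the computed spanners are $(D',(p+1)\lambda)$-good.*

*Proof.* Take a simplex with vertices in $Z$ that has maximum volume within the affine hull of $Z$. By Cramer's rule, every point of $Z$ has barycentric coordinates in $[-1,1]$. Repeating vertices if necessary gives a spanner.

Suppose the good frame is never moved. Then all $2N$ iterations take place, and its vertices lie in $\operatorname{aff}_{p+1}(G)$ for every computed spanner $G$. Composing affine combinations gives $x^*\in\operatorname{aff}_{(p+1)\lambda}(G)$. Each frame is moved at most once, so at most $N$ iterations move a frame having a vertex with $\Phi>D'$. The spanners of the other iterations are good. ∎

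**The good event.** For $t_0,n\le T$, consider the sum of $y_t-\mu_t$ over the first $n$ rounds $t\ge t_0$. Consider also the sum over the first $n$ such rounds with $x_t=x_{t_0}$. Both sums are truncated at $T$. By the sub-Gaussian martingale inequality, all these sums have absolute value at most $\sqrt{\Lambda n}$, except with probability $4T^2e^{-\Lambda/2}\le1/T$.

Say that a call to Merge at level $j$ *fails* if at least half its spanners are $(36D_j,(p+1)\lambda_j)$-good but no such spanner is drawn. Each surviving frame uses at least one round, so there are at most $T$ calls. Some call fails with probability at most $T2^{-\Lambda}\le1/T$.

From now on, assume that concentration holds and no call fails. The remaining argument is deterministic. Write

$$S=S_T,\qquad\bar\Delta=\max\{\rho^{-2/(p+2)},\Delta(\rho,S)\}.$$

**Lemma 7.** *Each call to Search$(\hat V,\eta)$ uses $\tilde O(\rho/\eta)$ rounds and returns $\tilde O(\rho\eta)$ actions. Its first $n$ rounds have shortfall at most $n(V^*-\hat V)_++\tilde O(\rho)$. If it finishes, $\eta\ge\bar\Delta$ and $|\hat V-V^*|\le8\eta$, then it returns an action with $g\le2\eta$.*

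*Proof.* Every call has $\eta\ge\rho^{-2/(p+2)}$. Hence $\tau\eta\ge1$ and $\eta\le\delta_j\le D_j$. The schedule satisfies

$$(\delta_j/\delta_{j+1})^p=\delta_{j+1}/\eta,\qquad J\le1+(p+1)\log\log_2(1/\eta).$$

In particular, $\lambda_J=\tilde O(1)$.

*Size.* At level $j$ there are $O(D_j^{-p/2})$ groups. Each returns $O((D_j/\delta_j)^p)$ reserve frames and $\Lambda$ spanners. By Lemma 5, these produce $\tilde O((D_j/\delta_{j+1})^p)$ new frames per group. Therefore

$$|\mathcal F_{j+1}|\le\tilde O\big(D_j^{p/2}\delta_{j+1}^{-p}\big)\le\tilde O\big(\tau^{p/2}(\delta_j/\delta_{j+1})^p\big)=\tilde O(\rho\delta_{j+1}).$$

Also $|\mathcal F_0|=1\le\rho\delta_0$. This gives the claimed duration and output size.

*Shortfall.* Suppose a test at level $j$ has lasted $n+1$ rounds. Then $n\le\Lambda/\delta_j^2$, and the test did not stop after $n$ rounds. Over those $n$ rounds,

$$\sum(\hat V-\mu_t)\le9\delta_jn+2\sqrt{\Lambda n}\le11\Lambda/\delta_j.$$

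The last round has shortfall at most one. Summing over the $\tilde O(\rho\delta_j)$ tests at each level proves the shortfall bound.

*Accuracy.* We show by induction that $\mathcal F_j$ contains a $(\delta_j,\lambda_j)$-good frame. For $j=0$, this follows from $\Phi\le1$ and $\mathcal X\subset\operatorname{aff}_{2p+1}(0,\mathbf e_1,\dots,\mathbf e_p)$.

The vertices of a good frame lie within $\sqrt{\delta_j}$ of $x^*$, so the frame passes step 1. It passes step 2 because, at each of its vertices $z$,

$$\bar y+\sqrt{\Lambda/n}\ge V(z)\ge V^*-\delta_j\ge\hat V-9\delta_j.$$

Call a surviving frame *bad* if it has a vertex with $g>20D_j$. If $D_j=1$, no frame is bad. Otherwise $D_j=\tau\delta_j^2$. In any passed test, the average of $\mu_t$ is at least $\hat V-11\delta_j\ge V^*-19\delta_j$. A bad frame has therefore consumed slack at least

$$\delta_j^{-2}(20D_j-19\delta_j)\ge D_j/\delta_j^2=\tau.$$

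The condition $\eta\ge\Delta(\rho,S)$ is equivalent to $S\le\tau^{p+1}\eta^p$. Tests use disjoint rounds, so the number of bad frames is at most

$$S/\tau\le(\tau\eta)^p\le(D_j/\delta_j)^p\le N.$$

Every vertex in the good frame's group lies within $2\sqrt{\delta_j}+\sqrt{D_j}+\sqrt{\delta_j}\le4\sqrt{D_j}$ of $x^*$. The frames in that group that are not bad thus have $\Phi\le36D_j$ at all vertices.

By Lemma 6, Merge returns either the good frame or a $(36D_j,(p+1)\lambda_j)$-good spanner. In both cases, Lemma 5 gives a $(\delta_{j+1},\lambda_{j+1})$-good frame. At level $J$, its vertices have $g\le\Phi\le2\eta$. ∎

**Lemma 8.** *Let $g_Z=\min_{z\in Z}(g(z)+\eta_z)$. The first $n$ rounds of step 1 of Algorithm 2 have shortfall at most $ng_Z+\Gamma$.*

*Proof.* Since $\mu_t\ge V(x_t)$, the index of $z$ is always at least $V(z)-\eta_z$. The largest index is therefore at least $V^*-g_Z$. Suppose $z$ is last selected after $n'$ earlier plays. Over those earlier plays,

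$$\sum(V^*-g_Z-\mu_t)\le2\sqrt{\Lambda n'}-\eta_zn'\le\Lambda/\eta_z.$$

The last play adds at most one. Sum over $z$. ∎

**Completing the proof.** By Lemma 7, $\Lambda\rho\le\Gamma\le\tilde O(\rho)$ in every epoch. Epoch $e$ therefore has length $T_e\le\tilde O(2^e\rho)$, and there are $O(\log T)$ epochs.

For $e\ge0$, let $\eta^{(e)}$ be the smallest power of two that is at least $\max\{2^{-e}(1+S/\rho),\bar\Delta\}$. Then $\eta^{(e-1)}\le2\eta^{(e)}$. We claim that the pool after epoch $e$ has $g_Z\le3\eta^{(e)}$. The origin ensures this whenever $\eta^{(e)}\ge\frac12$, and in particular for the initial pool.

Assume the claim for $e-1$, and put $n=\lceil2^e\Gamma\rceil$. Each of $\Gamma/n$, $S/n$ and $\sqrt{\Lambda/n}$ is at most $\eta^{(e)}$. For the last of these, use $\Lambda/n\le2^{-e}/\rho$ and $1/\rho\le\bar\Delta$. Lemma 8 and the definition of slack now give

$$V^*-8\eta^{(e)}\le\hat V\le V^*+2\eta^{(e)}.$$

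If $\eta^{(e)}\le\frac14$, the algorithm calls Search at this scale. By Lemma 7, the new pool contains an action with gap at most $2\eta^{(e)}$ and label at most $\eta^{(e)}$. This proves the claim.

By Lemmas 7 and 8, the shortfall of epoch $e$, even if it is truncated, is at most

$$8\eta^{(e)}T_e+\tilde O(\rho)\le16\bar\Delta T_e+\tilde O(\rho+S).$$

Sum over epochs and apply (1). Finally, $T\rho^{-2/(p+2)}\le\rho$ because $\rho\ge\rho_0$. ∎

### B.2 Proof of Theorem 2

We construct instances in which $\mathcal U$ contains all distributions on $\mathcal C$, so that $V(x)=\min_cf(x,c)$. To arrange this for the given $k_M$ and $\epsilon$, shrink the context set below by a constant factor until $\|k_M(c,\cdot)-k_M(c',\cdot)\|\le\epsilon$ on it. This changes Sobolev norms by at most a constant factor.

**Step 1: Contexts.** Let $d'=d-2p$ and $\ell=2^{-n}$. Partition $\mathcal X$ into dyadic cubes $W$ of side $\ell$, with lower corners $a_W$. Each cube has an address of $pn$ bits, ordered from coarse to fine.

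Distribute these bits cyclically among $d'$ coordinates. A coordinate receiving bits $\beta_1,\beta_2,\dots$ takes the value $\sum_i2\beta_i3^{-i}$. This defines a code $u_W\in[0,1]^{d'}$. Set

$$\mathcal C=\bigcup_W\big\{(\xi,\zeta,u):\ \xi\in\overline W,\ \zeta=(\xi-a_W)/\ell,\ u=u_W\big\}.$$

For $x\in W$, write $c(x)=(x,(x-a_W)/\ell,u_W)$.

Let $A$ be a dyadic cube of generation $k$, where $1\le k\le n$, and put $r=\lceil pk/d'\rceil$. The condition $W\subset A$ fixes the first $r$ or $r-1$ ternary digits of each coordinate of $u_W$. Cantor intervals of a given generation are separated by gaps at least as long as the intervals. A product of smooth one-dimensional cutoffs therefore gives a function $\chi_A$ with

$$\chi_A(u_W)=\mathbf 1\{W\subset A\}.$$

Up to translation, $\chi_A$ is one of finitely many fixed functions rescaled to width $3^{-r}$. Since $m-d'/2=\nu+3p/2$, (2) yields

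$$\|\chi_A\|_{H^m}\lesssim\ell^{-\vartheta},\qquad\vartheta=\frac{p(\nu+3p/2)\log_23}{d'}<pb.\tag{3}$$

**Step 2: Rewards.** For a small $\Delta>0$, let $L=4\Delta/\ell$ and

$$f_0(x,c)=\|x-\xi\|_2^2+\Delta x_1.$$

Its robust value is $\Delta x_1$, and the response $c(x)$ has no slack. We use two families of alternatives. Each is indexed by $\asymp\ell^{-p}$ cubes $W\subset\{x_1\le\frac12\}$. Write $z$ for the center of $W$.

*Family I.* Let $K^2=\sup\|\nabla^2\varphi\|_{\mathrm{op}}$ and suppose $K\sqrt\Delta\le\ell\le2K\sqrt\Delta$. Put $\phi(x)=2\Delta\varphi((x-a_W)/\ell)$ and

$$f_W=f_0+\chi_W(u)\Big(2\Delta\varphi(\zeta)+\frac{2\Delta}\ell\langle\nabla\varphi(\zeta),x-\xi\rangle\Big).$$

On $\mathcal X\times\mathcal C$, the added term equals $\phi(\xi)+\langle\nabla\phi(\xi),x-\xi\rangle$. Since $\|\nabla^2\phi\|_{\mathrm{op}}\le2$, Taylor's theorem gives $f_W(x,c)\ge\Delta x_1+\phi(x)$, with equality at $c=c(x)$. So $c(x)$ still has no slack, and $V_W(z)\ge2\Delta$.

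*Family II.* Suppose $\ell\le\sqrt\Delta$, and choose a power of two $w\in[6\sqrt\Delta,12\sqrt\Delta]$. Let $A$ be the dyadic ancestor of $W$ with side $w$. Use only those $W$ that lie in the concentric cube of side $w/2$ inside $A$.

The set $A\setminus W$ is a disjoint union of at most $2^pn$ dyadic cubes $A'$. Each is separated from $W$ by a coordinate hyperplane. There is thus a signed coordinate vector $\mathbf e_{A'}$ with $\langle\mathbf e_{A'},z-\xi\rangle\ge\ell/2$ for all $\xi\in\overline{A'}$. Define

$$f_W=f_0+2\Delta\chi_W(u)+L\sum_{A'}\chi_{A'}(u)\langle\mathbf e_{A'},x-\xi\rangle.$$

Again $V_W(z)\ge2\Delta$. At $x=z$, all three terms are nonnegative. A context belonging to $W$ receives $2\Delta$ from the second term. One belonging to some $A'$ receives at least $L\ell/2=2\Delta$ from the third. Any other context has $\|z-\xi\|_2^2\ge w^2/16\ge2\Delta$.

For every $x$,

$$V_W(x)\ge\Delta x_1+\min\Big\{0,\ \min_{\xi\in\overline A}\big(\|x-\xi\|_2^2-L\|x-\xi\|_2\big)\Big\}.$$

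The slack of $c(x)$ is therefore at most $2\Delta+L^2/4$, and it vanishes when $\operatorname{dist}(x,A)\ge L$. Since $L\ge4\sqrt\Delta$ and $w\le3L$,

$$f_W(x,c(x))-V_W(x)\le L^2\,\mathbf 1\{\|x-z\|_2\le(1+3\sqrt p)L\}.\tag{4}$$

*Common properties.* In both families,

$$0\le f_W(x,c(x))-f_0(x,c(x))\le2\Delta\,\mathbf 1\{x\in W\}.\tag{5}$$

Hence $V_W\le\Delta$ outside $W$, and every action there has gap at least $\Delta$.

By (2) and (3), $\|f_W-f_0\|_{\mathcal H}\lesssim nL\ell^{-\vartheta}$. In Step 4 we will have

$$L=O(T^{-b}),\qquad\ell=\Omega(T^{-1/p}),\tag{6}$$

so this norm tends to zero. Multiplying all rewards by a fixed constant $\alpha\in(0,1]$ then puts them in the RKHS ball for large $T$. This multiplies regrets by $\alpha$ and only decreases slack and Kullback–Leibler divergences. We absorb $\alpha$ into the implicit constants.

**Step 3: Change of measure.** Suppose $\mathfrak R_\pi(T,0)\le\rho$. Let $\mathbb P_0$ and $\mathbb P_W$ be the laws of the interaction under $f_0$ and $f_W$ when the environment always plays $c(x_t)$. Define two functions of the action sequence:

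$$N_W=\sum_t\mathbf 1\{x_t\in W\},\qquad S_W=\sum_t\big(f_W(x_t,c(x_t))-V_W(x_t)\big).$$

Under $\mathbb P_0$, the expected number of rounds with $x_{t,1}\le\frac34$ is $O(\rho/\Delta)$. For large $T$, this region contains all the balls in (4). Each action lies in one cube and in $O((L/\ell)^p)$ of those balls. Averaging over the family gives a cube $W$ with

$$\mathbb E_0N_W\lesssim\rho\ell^p/\Delta,\qquad\mathbb E_0S_W\lesssim\rho L^{p+2}/\Delta.$$

In Family I, $S_W$ is identically zero.

Assume that, for a sufficiently small constant $\kappa_0$,

$$T\Delta^2\ge1,\qquad\rho\Delta\ell^p\le\kappa_0,\qquad\rho L^{p+2}/\Delta\le\kappa_0S\quad\text{(Family II only)}.\tag{7}$$

By Markov's inequality, the event $E=\{N_W\le T/2,\ S_W\le S\}$ has $\mathbb P_0(E)\ge\frac34$. The context is the same function of the action under both laws. So (5) and the chain rule give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_W)\le2\Delta^2\mathbb E_0N_W/\sigma^2\le\tfrac18.$$

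Pinsker's inequality yields $\mathbb P_W(E)\ge\frac12$.

Now let the environment for $f_W$ play $c(x_t)$ until doing so would exceed total slack $S$, and play worst-case contexts from then on. This environment is admissible, and it agrees with the previous one on $E$. On $E$, at least $T/2$ rounds have gap at least $\Delta$. Thus (6) and (7) imply

$$\mathfrak R_\pi(T,S)\gtrsim T\Delta.\tag{8}$$

**Step 4: Parameters.** Let $\kappa>0$ be a small constant, fixed before $T$ is taken large.

*Part (a).* If $\mathfrak R_\pi(T,0)>\rho_0$, the first term is immediate. Otherwise use Family I with $\rho=\rho_0$ and $\Delta=\kappa\rho_0/T$. Then $L\asymp\ell\asymp\sqrt\kappa\,T^{-1/(p+4)}$, while $\rho\Delta\ell^p\lesssim\kappa^{1+p/2}$ and $T\Delta^2\to\infty$. Conditions (6) and (7) hold, and (8) gives $\mathfrak R_\pi(T,0)\gtrsim\rho_0$.

For the second term, take $\lambda=\kappa S/T$ and the rewards $-\lambda\xi_1x_1$ and $-\lambda\xi_1(1-x_1)$. Let the environment always play $c(0)$. Its slack is at most $S$, and the observations have the same law under both rewards. The two gaps of any action sum to $\lambda$. One of the expected regrets is therefore at least $\kappa S/2$.

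*Part (b).* Write $\Delta_*=\Delta(\rho,S)$. By (a), we may assume $T\Delta_*\ge\max\{S,\rho_0\}$. Put $\ell_*=(\rho\Delta_*)^{-1/p}$ and $L_*=\Delta_*/\ell_*$. The definition of $\Delta_*$ gives

$$\rho L_*^{p+2}/\Delta_*=S.$$

Also $\rho\Delta_*^{1+p/2}\ge\rho_0(\rho_0/T)^{1+p/2}=1$, so $\ell_*\le\sqrt{\Delta_*}$.

Use Family II with $\Delta=\kappa\Delta_*$, and let $\ell$ be the largest power of two not exceeding $\sqrt\kappa\,\ell_*$. Then $\ell\le\sqrt\Delta$ and $L\asymp\sqrt\kappa L_*$. Condition (7) holds because

$$T\Delta^2\ge\kappa^2T^{p/(p+4)},\qquad\rho\Delta\ell^p\le\kappa^{1+p/2},\qquad\rho L^{p+2}/\Delta\lesssim\kappa^{p/2}S.$$

It remains to check (6). From $S\le T\Delta_*$ and $\rho\ge\rho_0$,

$$\Delta_*^{p^2+p+2}\le T^p\rho_0^{-(2p+2)}=T^{-\frac{p^2+2p+4}{p+4}}.$$

In particular $\Delta_*\le1$, so $\ell_*\ge T^{-1/p}$. Moreover,

$$L_*^{p+2}=S\Delta_*/\rho\le T^{2/(p+4)}\Delta_*^2\le T^{-(p+2)b}.$$

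This proves (6), and (8) gives part (b). ∎

### B.3 Proof of Corollary 3

Let $\rho_1=(T^{p^2+2p+2}S^p)^{1/(p+2)^2}\le T$. For $S>0$, this is the solution of $\rho=T\Delta(\rho,S)$. Theorem 1 with $\rho=\max\{\rho_0,\rho_1\}$ gives the upper bound, since its failure event contributes $O(1)$ in expectation.

Theorem 2(a) gives the lower bound $\rho_0+S$. If $\rho_1\ge\rho_0$, then either $\mathfrak R_\pi(T,0)>\rho_1$, or Theorem 2(b) gives $\mathfrak R_\pi(T,S)\gtrsim\rho_1$.

For the second statement, $\rho=T^{a_p}$ satisfies $T\Delta(\rho,\rho)=\rho$. Hence, for every $S$,

$$T\Delta(\rho,S)=\rho\,(S/\rho)^{p/(p^2+2p+2)}\le\rho+S.$$

Conversely, suppose some $a<a_p$ were achievable. Choose $a'$ strictly between $\max\{a,\frac{p+2}{p+4}\}$ and $a_p$. Theorem 2(b) with $\rho=S=T^{a'}$ gives regret $\Omega(T^{a_p})$, which contradicts the bound $\tilde O(T^{a'})$. ∎

### B.4 Proof of Proposition 4

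Let $\omega=\min\{1,\epsilon/2\}$. Then $(1-\omega)P+\omega\delta_c\in\mathcal U$ for every context $c$. Put $h=1/\lceil T^{1/(2\nu+p+d)}\rceil$, and let $\varphi_1,\dots,\varphi_{h^{-d}}$ be copies of $\varphi$ of width $h$ with disjoint supports in $\mathcal C$. With $\Delta=\kappa h^{\nu+p/2}$, define

$$f_0=\omega\Delta x_1,\qquad f_j=\Delta x_1\big(\omega-2\varphi_j(c)\big).$$

By (2), these rewards have norm at most $B$ for small $\kappa$. The gap of $x$ is $\omega\Delta(1-x_1)$ under $f_0$ and at least $\omega\Delta x_1$ under $f_j$.

Under $f_0$, the support of some $\varphi_j$ receives at most $Th^d$ queries in expectation. For that $j$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\Delta^2Th^d/\sigma^2\le2\kappa^2/\sigma^2.$$

For small $\kappa$, the total variation distance is at most $\frac12$. The two expected regrets then sum to at least $\omega\Delta T/2$. ∎
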